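# Shaping with a Mismatched Decoder: Exact Rates for Random Codebooks and Converse Bounds for Group Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In many shaping schemes the receiver runs the maximum likelihood decoder of a large codebook and ignores the input constraints. Achtenberg and Raphaeli gave an achievable rate for this mismatched receiver with an i.i.d. large codebook, and Böcherer improved it. We determine the largest rate this receiver supports when the transmitter may send any sequence that meets the constraints. The result covers every discrete memoryless channel, every codebook distribution of full support, and every set of single letter constraints with nonempty interior. The rate is single letter, has a strong converse, and can be positive where the earlier rates vanish.

We then let the large codebook be any coset of an Abelian group code, used on a symmetric channel, and require the transmitted codeword to be recovered. We prove a single letter upper bound valid for all such codes. It gives the exact rate for binary inputs under a Hamming weight constraint, and for prime power PSK at high SNR. Finally, if the transition laws are linearly independent and at finite divergence from one another, these codes stay bounded away from the constrained capacity unless the optimal input is uniform on a coset of a subgroup.

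## I. Introduction

Trellis shaping [2] and its relatives meet an input constraint by giving each message a set of codewords and sending a suitable member of the set. The union of the sets is the *large codebook*. The receiver usually performs maximum likelihood (ML) decoding over all of it, including words that are never sent. This *mismatched decoder* needs no knowledge of the constraints, but it may cost rate.

Achtenberg and Raphaeli [1] modeled the large codebook as i.i.d. with distribution $p$. Let $W$ be the channel, and let $q^\star$ be the distribution closest to $p$ in divergence among those meeting the constraints. Their main result for the mismatched ML decoder is that rates below

$$R_G=\min\{H(p),\ I_{q^\star}+D(q^\star W\|pW)\}-D(q^\star\|p) \tag{1}$$

are achievable, where $I_{q^\star}$ is the mutual information under $q^\star$. They gave no converse. They also asked whether the *naive rate* $R_n=I_p-D(q^\star\|p)$ is accurate for geometrically uniform codes over MPSK.

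For uniform $p$, Böcherer [3] improved (1) by allowing any input type and any power of the likelihood in the analysis. Merhav and Böcherer [4] found the exact ensemble error exponent for constant composition subcodes of random linear codes. Both works show that the loss disappears when the decoding metric is adapted to the input distribution. Processing placed in front of a mismatched decoder is studied in [5]. These remedies change the receiver. When the decoder is left alone, the best general rate we know of is that of [3].

We keep the decoder and ask two questions. How much can the best transmitter achieve with the random receiver of [1]? How much can the best linear or group code achieve as the large codebook?

**Example 1.** Take a binary symmetric channel (BSC) with crossover probability $0.1$, a uniform large codebook, and at most $10\%$ ones in the input. The constrained capacity is $0.211$ bit. With the mismatched ML decoder, the rates of [1], [3], [4] are all zero. We show that the same random receiver supports more than $0.054$ bit, and that the best rate of shaped subcodes of linear codes is $0.138$ bit.

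For the first question, the optimal transmitter selects a word that may violate the constraints, and then alters some of its letters. Sending a modified version of a selected word is familiar from coding with side information [6], [7]. Our converse covers every transmitter. This includes those that search for unusually large decision regions and those that aim at many codewords of one set.

For the second question, we use the erasure channel to connect the number of shaped codewords with the error probability. The counting step adapts an induction of Samorodnitsky [8]. His inequalities bound Hamming weight enumerators by erasure equivocation [8], [9]; the version for finite fields, due to Abawonse, Hązła and O'Donnell, is stated in [10, Theorem 19]. For binary inputs our weak converse can also be assembled from [9] and a known comparison with the erasure channel [11]. We treat general groups, channels and constraints, and prove a strong converse. An argument based on sums of codewords then extends the loss to constraints for which the bound is not known to be tight.

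Section II collects notation and cited tools. Section III defines the two models and summarizes the results. Sections IV and V treat random and group codebooks, respectively, and Section VI works through special cases.

## II. Preliminaries

Logarithms are to base 2, $h$ is the binary entropy function, and $a*b=a(1-b)+b(1-a)$. The input alphabet $\mathcal X$ has $M\ge2$ letters, and $W(y|x)$ is a memoryless channel. An input distribution $P$ gives the output distribution $PW$ and the mutual information $I_P$. Bold letters are vectors of length $N$, and $P_{\mathbf x}$ is the type of $\mathbf x$. The constraint set is

$$E=\Big\{P:\ \sum_xP(x)\varphi_l(x)\le\beta_l,\ \ l=1,\dots,L\Big\}.$$

Throughout, $E$ has nonempty interior in the simplex and $p$ has full support. Put $C_E=\max_{P\in E}I_P$ and $q^\star=\arg\min_{P\in E}D(P\|p)$.

We use the standard estimates for type classes, and the Pythagorean inequality [12, Chapter 11]

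$$D(P\|p)\ge D(P\|q^\star)+D(q^\star\|p),\qquad P\in E. \tag{2}$$

In particular, $q^\star$ has full support. We also need the following results.

1. *Convexity* [13]. Let $L(a,b)$ be continuous and convex in $a$ on a compact convex set, and affine in $b$ on a convex set. Then $\min_a\sup_bL=\sup_b\min_aL$. Also, a finite convex function on a simplex is upper semicontinuous.
2. *Hoeffding's comparison* [14, Theorem 4]. The mean of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.
3. *The Efron–Stein inequality* [15, Section 3.1]. Let $F$ be a square integrable function of independent variables, and let $F_i$ not depend on the $i$th variable. Then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
4. *Marton's inequality* [16]. For laws $A,B$ on $\mathcal Y^N$ with $\mathcal Y$ finite, let $\bar d(A,B)$ be the least expected fraction of differing coordinates over all couplings. This is a metric, and $\bar d(A,Q^N)^2\le D(A\|Q^N)\ln2/(2N)$. By Fano's inequality, $\bar d(A,B)\to0$ implies $H(A)-H(B)=o(N)$.
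5. *Mrs. Gerber's lemma* [17]. The map $t\mapsto h(\gamma*h^{-1}(t))$ is convex on $[0,1]$.

**Definition 2.** Let $\mathcal X$ be an Abelian group, and let $W(\cdot|x)$ be densities with respect to a measure on $\mathcal Y$. The channel is *symmetric* if $\mathcal X$ acts on $\mathcal Y$ by measure preserving maps and $W(a\cdot y|a+x)=W(y|x)$. For such channels $p$ is uniform, and we write $H_W=\log M-I_p$.

On a symmetric channel $D(W(\cdot|x)\|pW)=I_p$ for every $x$. Hence

$$I_P=I_p-D(PW\|pW),\qquad H(P)-H_W=I_p-D(P\|p). \tag{3}$$

We say that *group codes attain $I_p$* if there are subgroups of $\mathcal X^N$ with rate tending to $I_p$ and ML error probability tending to zero. This holds on every symmetric channel when $\mathcal X=\mathbb Z_r^m$ with $r$ prime. It also holds for MPSK in Gaussian noise when $\mathcal X=\mathbb Z_M$ and $M$ is a prime power [18].

## III. Shaped Code Constructions

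The first model uses the receiver of [1], with $\mathcal Y$ finite. There are $K_q=\lceil2^{NR_q}\rceil$ equally likely messages. Each has a set of $K_s=\lceil2^{NR_s}\rceil$ codewords, and all $K=K_qK_s$ codewords are drawn independently from $p^N$. The decoder picks an index of maximum likelihood among all $K$, breaking ties uniformly, and outputs the message that owns it.

**Definition 3.** A *transmitter* knows the codebook and assigns to each message a sequence whose type lies in $E$. A *selection transmitter* must use a codeword from the set of that message. If no such codeword has its type in $E$, an error is counted.

The second model uses a symmetric channel, whose output may be continuous. The large codebook $\mathcal C$ is a *coset code*, that is, any coset of any subgroup of $\mathcal X^N$. A codeword with type in $E$ is sent, and the same decoder searches all of $\mathcal C$. As in [1], [3], [4], an error occurs if it does not return the transmitted codeword. By symmetry, all codewords have the same error probability $P_e(\mathcal C)$.

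**Definition 4.** $R_{\rm grp}$ is the supremum of

$$\limsup_{N\to\infty}\frac1N\log|\{\mathbf x\in\mathcal C_N:P_{\mathbf x}\in E\}|$$

over all sequences of coset codes with $P_e(\mathcal C_N)\to0$.

### A. Summary of the Main Results

For $s>0$ let

$$\imath_s(u,y)=\log\frac{W(y|u)^s}{\sum_vp(v)W(y|v)^s},\qquad J(P_{UY})=\sup_{s>0}\mathbb E\,\imath_s(U,Y),$$

with $\imath_s(u,y)=-\infty$ when $W(y|u)=0$. Define

$$R_{\rm pre}=\sup_{P_{UX}:\,P_X\in E}\big\{J(P_{UY})-D(P_U\|p)\big\}, \tag{4}$$

where $U$ takes values in $\mathcal X$ and $P_{UY}(u,y)=\sum_xP_{UX}(u,x)W(y|x)$. Let $R_{\rm sel}$ be the same supremum restricted to $U=X$.

Theorem 6 shows that the best rate in the first model is $\max\{R_{\rm pre},0\}$. For selection transmitters it is $\max\{R_{\rm sel},0\}$. The choice $U=X\sim q^\star$, $s=1$ gives

$$R_G\le R_{\rm sel}\le R_{\rm pre}.$$

For uniform $p$, the positive part of $R_{\rm sel}$ is the optimized rate of [3] for the likelihood metric. Corollary 7 shows that $R_{\rm sel}<0<R_{\rm pre}$ under sufficiently tight constraints, on every channel with positive entries and positive capacity. The Appendix gives a dual form of (4).

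On a symmetric channel, $\mathbb E[\imath_s(x,Y)\mid X=x]$ does not depend on $x$ and is largest at $s=1$. The earlier rates therefore all reduce to $R_n=H(q^\star)-H_W$. Define

$$\kappa_W=\inf_{P\ne p}\frac{D(PW\|pW)}{D(P\|p)}\in[0,1],$$

and call a distribution $q$ *mild* if

$$q(S)\le(|S|/M)^{1-\kappa_W}\quad\text{for all nonempty }S\subseteq\mathcal X. \tag{5}$$

Theorem 11 bounds $R_{\rm grp}$ on every symmetric channel. When group codes attain $I_p>0$, Theorem 13 shows that $R_{\rm grp}=R_n$ if $q^\star$ is mild, and that $R_{\rm grp}>R_n$ if $\max_xq^\star(x)>2^{-H_W}$. For binary inputs these cases are complementary, and we find $R_{\rm grp}$ in both. Theorem 14 gives conditions under which $R_{\rm grp}<C_E$, with no mildness assumption.

## IV. Mismatched Decoding: Random Large Codebook

### A. The Probability of a Competing Codeword

Let $\mathcal B=\{(u,y):W(y|u)>0\}$. Identity (6) below is the usual duality for the generalized mutual information [19]. We need the accompanying probability bound uniformly over sequences.

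**Lemma 5.** *For a distribution $P$ on $\mathcal B$,*

$$J(P)=\min\big\{D(Q\|p\times P_Y):\ Q_Y=P_Y,\ \mathbb E_Q\log W\ge\mathbb E_P\log W\big\}, \tag{6}$$

*where $Q$ ranges over distributions on $\mathcal B$. The function $J$ is continuous on this simplex. There is a sequence $\eta_N\to0$ such that, whenever $W^N(\mathbf y|\mathbf u)>0$,*

$$p^N\{\mathbf v:W^N(\mathbf y|\mathbf v)\ge W^N(\mathbf y|\mathbf u)\}\ge2^{-N(J(P_{\mathbf u,\mathbf y})+\eta_N)}. \tag{7}$$

*Proof.* For fixed $s>0$, minimize

$$D(Q\|p\times P_Y)+s(\mathbb E_P\log W-\mathbb E_Q\log W)$$

subject to $Q_Y=P_Y$. The minimizer is $Q(u|y)\propto p(u)W(y|u)^s$, and the minimum is $\mathbb E_P\imath_s$. Exchanging this minimum with the supremum over $s$ gives (6).

Thus $J$ is finite. As a supremum of linear functions it is convex and lower semicontinuous. By convexity it is also upper semicontinuous.

For (7), take an optimal $Q$ for $P=P_{\mathbf u,\mathbf y}$. For each $y$, choose a letter maximizing $W(y|\cdot)$. Round $NQ(v,y)$ down at all other letters, and give the remainder to the chosen one. The resulting joint type $Q'$ is feasible in (6) and lies within $O(1/N)$ of $Q$. A word drawn from $p^N$ has joint type $Q'$ with $\mathbf y$ with probability at least $(N+1)^{-M|\mathcal Y|}2^{-ND(Q'\|p\times P_Y)}$. Uniform continuity of $Q\mapsto D(Q\|p\times Q_Y)$ completes the proof. ∎

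### B. The Exact Rate

**Theorem 6.** *In the first model, with probabilities averaged over the codebook:*

1. *If $0<R_q<R_{\rm pre}$, there are a shaping rate $R_s$ and transmitters whose error probability tends to zero. Pairwise independence of the codewords suffices for this part.*
2. *If $R_q>\max\{R_{\rm pre},0\}$, then for every $R_s\ge0$ and all transmitters, the probability of decoding the correct message tends to zero.*

*Both statements hold for selection transmitters with $R_{\rm sel}$ in place of $R_{\rm pre}$.*

*Proof.* 1) Choose $P_{UX}$ with $P_X\in E$, together with $s$ and $R_s$, so that

$$D(P_U\|p)<R_s<\mathbb E\,\imath_s(U,Y)-R_q.$$

We may assume that $P_X$ is interior to $E$. To arrange this, mix in a small amount of a distribution with $U=X$ and an interior marginal.

Take joint types $P_N\to P_{UX}$ supported within the support of $P_{UX}$. Let $T$ be the type class of the $U$ marginal of $P_N$. For each $\mathbf u\in T$, fix $\mathbf x(\mathbf u)$ so that the pair has type $P_N$. For large $N$ this sequence meets the constraints.

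The transmitter picks uniformly an index in the message's set whose codeword $\mathbf u$ lies in $T$, and sends $\mathbf x(\mathbf u)$. If there is none, we count an error. The number of candidates has mean $\mu=K_sp^N(T)\to\infty$ and variance at most $\mu$. It is therefore below $\mu/2$ with probability at most $4/\mu$. Otherwise each candidate is picked with probability at most $2/\mu$.

Fix an index, condition on its codeword being $\mathbf u\in T$, and suppose $\mathbf x(\mathbf u)$ is sent. Given the output $\mathbf y$, Markov's inequality shows that any other codeword has at least the likelihood of $\mathbf u$ with probability at most $2^{-\sum_i\imath_s(u_i,y_i)}$. The decoder thus misses this index with probability at most

$$\epsilon_N=\mathbb E\min\big\{1,\ K\,2^{-\sum_i\imath_s(u_i,Y_i)}\big\}.$$

This quantity is the same for all $\mathbf u\in T$, and it tends to zero by Chebyshev's inequality. Summing over the indices in the set, the error probability is at most

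$$\frac4\mu+\frac2\mu K_sp^N(T)\epsilon_N=\frac4\mu+2\epsilon_N\to0.$$

Picking the best candidate removes the randomization. When $U=X$, this is a selection transmitter.

2) Write $R^\circ$ for $R_{\rm pre}$ or $R_{\rm sel}$, according to the case. Fix $\delta>0$ with $R_q>R^\circ+4\delta$, and put $R=R_q+R_s$. Given the codebook, let $\pi_k(\mathbf x)$ be the probability that the decoder picks index $k$ when $\mathbf x$ is sent.

*Step 1: Two properties of the codebook.* Call $\mathbf u$ *rare* if $D(P_{\mathbf u}\|p)>R_s+\delta$. A given message owns a rare word with probability at most $K_s(N+1)^M2^{-N(R_s+\delta)}\to0$.

Let $\mathcal G$ be the following event. For every pair $(\mathbf u,\mathbf y)$ with $W^N(\mathbf y|\mathbf u)>0$ and $J(P_{\mathbf u,\mathbf y})\le R-2\delta$, at least $2^{N\delta}$ indices have likelihood at least $W^N(\mathbf y|\mathbf u)$.

For a fixed pair this count is binomial, with mean at least $2^{N(2\delta-\eta_N)}$ by (7). By the Chernoff bound it falls short with probability at most $\exp(-2^{N\delta}/4)$ for large $N$. There are only exponentially many pairs, so $\Pr(\mathcal G)\to1$.

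*Step 2: No single index is likely.* We claim that there are positive numbers $\alpha_N\to0$ such that, on $\mathcal G$,

$$\pi_k(\mathbf x)\le\alpha_N \tag{8}$$

whenever $P_{\mathbf x}\in E$ and the codeword $\mathbf u$ of index $k$ is not rare. In the selection case we claim this only when $\mathbf x$ is itself a codeword that is not rare.

Suppose otherwise. Then along a subsequence there are such codebooks and pairs with $\pi_k(\mathbf x)\ge\eta>0$ and $P_{\mathbf u,\mathbf x}\to P_{UX}$. We have $P_X\in E$, and $P_{\mathbf u,\mathbf Y}\to P_{UY}$ in probability. An index of zero likelihood is picked with probability at most $1/K$, so $P_{UY}$ must be supported on $\mathcal B$.

For general transmitters, (4) gives

$$J(P_{UY})\le R^\circ+R_s+\delta<R-3\delta. \tag{9}$$

In the selection case $\mathbf x$ competes with $\mathbf u$, so

$$\eta\le\pi_k(\mathbf x)\le\prod_i\sum_y\sqrt{W(y|u_i)W(y|x_i)}.$$

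Hence $P_{UX}$ is supported on pairs with $W(\cdot|u)=W(\cdot|x)$. It follows that $J(P_{UY})=J(P_{XY})\le R_{\rm sel}+D(P_X\|p)$, and (9) holds again.

By continuity of $J$, with probability tending to one either $W^N(\mathbf Y|\mathbf u)=0$ or $J(P_{\mathbf u,\mathbf Y})\le R-2\delta$. In the first case index $k$ is picked with probability at most $1/K$. In the second it is beaten, or it takes part in a tie among at least $2^{N\delta}$ indices. Thus $\pi_k(\mathbf x)\to0$, a contradiction.

*Step 3: Unlikely indices cannot add up.* The codewords are i.i.d., so we may draw the list first and then split it uniformly at random into the $K_q$ labeled sets. The numbers $\pi_k(\mathbf x)$ depend only on the list.

Fix the list, a message $m$ and a sequence $\mathbf x$. Let $a_k=\pi_k(\mathbf x)/\alpha_N$ if this is at most 1, and $a_k=0$ otherwise. Put $S_m(\mathbf x)=\alpha_N\sum a_k$, summed over the set of $m$. We have $\sum_{k=1}^Ka_k\le1/\alpha_N$, and $K_q^a\le1+aK_q$ for $a\in[0,1]$. Hoeffding's comparison gives

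$$\mathbb E\,K_q^{S_m(\mathbf x)/\alpha_N}\le\Big(\frac1K\sum_{k=1}^KK_q^{a_k}\Big)^{K_s}\le\Big(1+\frac1{K_s\alpha_N}\Big)^{K_s}\le e^{1/\alpha_N}.$$

Therefore, for fixed $\theta>0$,

$$\Pr\{S_m(\mathbf x)\ge\theta\}\le\big(eK_q^{-\theta}\big)^{1/\alpha_N}.$$

Since $R_q>0$ and $\alpha_N\to0$, this decays faster than every exponential in $N$. With probability tending to one, $S_m(\mathbf x)<\theta$ for all $K_qM^N$ pairs $(m,\mathbf x)$ at once.

Suppose that $\mathcal G$ holds and that $m$ owns no rare word. By (8), for any sequence $\mathbf x$ the transmitter may use, the probability of decoding $m$ equals $S_m(\mathbf x)$. The overall success probability is thus at most $\theta+o(1)$, and $\theta$ is arbitrary. ∎

Random affine codes over a finite field have pairwise independent uniform codewords. Part 1 therefore also applies to the linear ensemble of [4].

**Corollary 7.** *Suppose all entries of $W$ are positive and its rows are not all equal. Then $R_{\rm pre}>0$ for every $E$. If $E$ lies in a sufficiently small neighborhood of a point mass, then $R_{\rm sel}<0$.*

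*Proof.* Let $a,b$ have different rows, let $P\in E$ have full support, and write $\delta_a$ for the point mass at $a$. For small $\epsilon>0$,

$$P_{UX}=p\times P+\epsilon(\delta_a-\delta_b)\times(\delta_a-\delta_b)$$

is a distribution with marginals $p$ and $P$. The mean of $\log W$ under $P_{UY}$ exceeds its mean under $p\times P_Y$ by

$$\epsilon\sum_y\big(W(y|a)-W(y|b)\big)\log\frac{W(y|a)}{W(y|b)}>0.$$

So $p\times P_Y$ is infeasible in (6). Hence $J(P_{UY})>0$, while $D(P_U\|p)=0$.

Now let $U=X=a$ be any constant letter. The choice $Q=P_{UY}$ in (6) has value $D(\delta_a\|p)$. Pick $b\ne a$ and $y$ with $W(y|b)\ge W(y|a)$. Moving mass $\epsilon$ from $(a,y)$ to $(b,y)$ preserves feasibility and changes the value by $\epsilon\log\epsilon+O(\epsilon)$, which is negative for small $\epsilon$. So the objective defining $R_{\rm sel}$ is negative at $\delta_a$. By continuity it is negative nearby. ∎

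## V. Mismatched Decoding: Group Large Codebook

### A. A Converse for Every Coset Code

In this section $W$ is symmetric. For $\kappa\in[0,1]$ and a nonzero function $w:\mathcal X\to[0,\infty)$, put

$$a_\kappa(w)=\max_{\emptyset\ne S\subseteq\mathcal X}\log\frac{\sum_{x\in S}w(x)}{|S|^{1-\kappa}},\qquad b_\kappa=\max_P\{I_P-\kappa H(P)\}.$$

Write $w^N(\mathbf x)=\prod_iw(x_i)$. Let $T\subseteq\{1,\dots,N\}$ contain each index independently with probability $\kappa$. For $f\ge0$ on $\mathcal X^N$, define

$$\|f\|_T=\max_{\mathbf v}\sum_{\mathbf x:\,\mathbf x_T=\mathbf v}f(\mathbf x).$$

The first lemma follows the coordinatewise induction of [8].

**Lemma 8.** *For every nonzero $f\ge0$,*

$$\log\sum_{\mathbf x}f(\mathbf x)w^N(\mathbf x)\le Na_\kappa(w)+\mathbb E_T\log\|f\|_T.$$

*Proof.* Let $r\ge0$ be a function on $\mathcal X$ with maximum $r_0>0$. By the definition of $a_\kappa$ and Jensen's inequality,

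$$\begin{aligned}\sum_xw(x)r(x)&=\int_0^{r_0}\sum_{x:\,r(x)>t}w(x)\,dt\le2^{a_\kappa(w)}\int_0^{r_0}|\{r>t\}|^{1-\kappa}dt\\&\le2^{a_\kappa(w)}\,r_0^{\kappa}\Big(\sum_xr(x)\Big)^{1-\kappa}.\end{aligned} \tag{10}$$

This is the case $N=1$.

For $N>1$, apply (10) to $r(x)=\sum_{\mathbf x'}f(\mathbf x',x)w^{N-1}(\mathbf x')$. If $r$ vanishes there is nothing to prove. Otherwise let $x_0$ maximize $r$. Bound $r_0$ by applying the induction hypothesis to $f(\cdot,x_0)$, and bound $\sum_xr(x)$ by applying it to $\sum_xf(\cdot,x)$. For $T'\subseteq\{1,\dots,N-1\}$,

$$\|f(\cdot,x_0)\|_{T'}\le\|f\|_{T'\cup\{N\}},\qquad\Big\|\sum_xf(\cdot,x)\Big\|_{T'}=\|f\|_{T'}.$$

The exponents $\kappa$ and $1-\kappa$ in (10) are the probabilities of $N\in T$ and $N\notin T$, so the claim follows. ∎

The second lemma is the standard telescoping comparison of two channels [20].

**Lemma 9.** *For any random input $\mathbf X$ with channel output $\mathbf Y$,*

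$$\mathbb E_TH(\mathbf X|\mathbf X_T)\le H(\mathbf X|\mathbf Y)+Nb_\kappa.$$

*Proof.* Draw $T$ independently of $(\mathbf X,\mathbf Y)$. Let $Z_i=X_i$ for $i\in T$, and let $Z_i$ be an erasure otherwise. Put $V_i=(Y_1,\dots,Y_{i-1},Z_{i+1},\dots,Z_N)$. Then

$$H(\mathbf X|V_i,Z_i)-H(\mathbf X|V_i,Y_i)=I(X_i;Y_i|V_i)-\kappa H(X_i|V_i)\le b_\kappa.$$

The sum of the left sides over $i$ is $H(\mathbf X|\mathbf Z)-H(\mathbf X|\mathbf Y)$. ∎

The third lemma replaces Fano's inequality and is the source of the strong converse.

**Lemma 10.** *Let $\mathbf X$ be uniform on a coset code $\mathcal C$, and put $P_c=1-P_e(\mathcal C)$. Then*

$$H(\mathbf X|\mathbf Y)\le\Delta(\mathcal C):=\sqrt{4MN/P_c}+\log(2/P_c).$$

*Proof.* Let $F=-\log P(\mathbf X|\mathbf Y)$ and $F_i=-\log P(\mathbf X|\mathbf Y,X_i)$. Given $\mathbf X=\mathbf x$, the outputs are independent. Moreover $F_i$ does not depend on $Y_i$, because the factor $W(Y_i|x_i)$ cancels. Since $t\log^2t\le2$ on $[0,1]$,

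$$\mathbb E(F-F_i)^2=\mathbb E\sum_aP(X_i=a|\mathbf Y)\log^2P(X_i=a|\mathbf Y)\le2M.$$

By symmetry, the law of $F$ given $\mathbf X=\mathbf x$ does not depend on $\mathbf x$. Applying the Efron–Stein inequality given $\mathbf X$ and averaging, we get $\operatorname{Var}F\le2MN$.

The probability that decoding is correct and $F>t$ is at most $2^{-t}$, because the decoded word then has posterior probability below $2^{-t}$. With $t=\log(2/P_c)$, this gives $\Pr\{F\le t\}\ge P_c/2$. Chebyshev's inequality now yields $\mathbb EF\le t+\sqrt{4MN/P_c}$. ∎

**Theorem 11.** *Every coset code on a symmetric channel satisfies*

$$\log\sum_{\mathbf x\in\mathcal C}w^N(\mathbf x)\le N\big(a_\kappa(w)+b_\kappa\big)+\Delta(\mathcal C) \tag{11}$$

*for all $\kappa$ and $w$. Consequently,*

$$R_{\rm grp}\le\inf_{\kappa\in[0,1],\ \lambda\in[0,\infty)^L}\big\{\lambda\cdot\beta+a_\kappa(2^{-\lambda\cdot\varphi})+b_\kappa\big\}. \tag{12}$$

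*The bound (12) remains valid if $P_e$ is only required to stay bounded away from one.*

*Proof.* Let $f$ be the indicator of $\mathcal C$, and let $\mathbf X$ be uniform on $\mathcal C$. The nonempty fibers of the projection $\mathbf x\mapsto\mathbf x_T$ on $\mathcal C$ are cosets of one subgroup. They have equal size, so $\log\|f\|_T=H(\mathbf X|\mathbf X_T)$. Lemmas 8–10 give (11).

For $w=2^{-\lambda\cdot\varphi}$, each word with type in $E$ contributes at least $2^{-N\lambda\cdot\beta}$ to the sum. If $P_e$ is bounded away from one, then $\Delta(\mathcal C)=O(\sqrt N)$, and (12) follows. ∎

### B. Exact Rates

By (3) and the definition of $\kappa_W$, we have $b_{\kappa_W}=I_p-\kappa_W\log M$. If $q$ is mild, then (5) gives $a_{\kappa_W}(q)=-(1-\kappa_W)\log M$. So (11) becomes

$$\log q^N(\mathcal C)\le-NH_W+\Delta(\mathcal C)\qquad\text{for every mild }q. \tag{13}$$

Suppose the laws $W(\cdot|x)$ are linearly independent. Pinsker's inequality then gives $D(PW\|pW)\ge c\|P-p\|_2^2$ for some $c>0$. Also $D(P\|p)\le M\|P-p\|_2^2\log e$. Hence $\kappa_W>0$, and every distribution close enough to $p$ is mild.

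The lower bounds come from holding some coordinates fixed.

**Lemma 12.** *Suppose group codes attain $I_p$. If $0<\tau\le1$ and $\tau P+(1-\tau)P'\in E$ for distributions $P,P'$, then $R_{\rm grp}\ge\tau(H(P)-H_W)$.*

*Proof.* By continuity, we may assume that the mixture is interior to $E$. Put $n=\lfloor\tau N\rfloor$. Take subgroups $B\subseteq\mathcal X^n$ with rate tending to $I_p$ and vanishing error probability, and take types $P_n\to P$.

There are $2^{n(H_W+o(1))}$ cosets of $B$. One of them therefore contains at least $2^{n(H(P)-H_W-o(1))}$ words of type $P_n$. Append to this coset a fixed word of length $N-n$ whose type approaches $P'$. The result is a coset code with the same error probability, and the counted words meet the constraints for large $N$. ∎

**Theorem 13.** *Let $W$ be symmetric.*

1. *If $q^\star$ is mild, then $R_{\rm grp}\le R_n$. Equality holds if group codes attain $I_p$.*
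2. *If group codes attain $I_p>0$ and $\max_xq^\star(x)>2^{-H_W}$, then $R_{\rm grp}>\max\{R_n,0\}$.*
3. *Let $\mathcal X=\mathbb Z_2$, $0<H_W<1$, and $E=\{P:P(1)\le\beta\}$ with $0<\beta\le1/2$. Put $\beta_c=1-2^{-H_W}$. Then*

$$R_{\rm grp}=\begin{cases}\beta\log\dfrac1{2^{H_W}-1},&\beta\le\beta_c,\\[2mm]h(\beta)-H_W,&\beta\ge\beta_c.\end{cases} \tag{14}$$

*The upper bounds in parts 1 and 3 hold whenever $P_e$ stays bounded away from one.*

*Proof.* 1) For uniform $p$, inequality (2) reads $-\sum_xP(x)\log q^\star(x)\le H(q^\star)$ for $P\in E$. Every word with type in $E$ thus has probability at least $2^{-NH(q^\star)}$ under $(q^\star)^N$. By (13), the code contains at most $2^{NR_n+\Delta(\mathcal C)}$ such words. Lemma 12 with $\tau=1$ and $P=q^\star$ gives equality.

2) Let $q^\star(a)>2^{-H_W}$. For small $t\ge0$, apply Lemma 12 with $\tau=1-t$, $P'=\delta_a$ and $P=(q^\star-t\delta_a)/(1-t)$. The resulting rate equals $R_n$ at $t=0$. Its derivative there is $\log q^\star(a)+H_W>0$, so $R_{\rm grp}>R_n$. The choice $P=p$ and $\tau=M\min_xq^\star(x)$, with mixture $q^\star$, shows that $R_{\rm grp}\ge\tau I_p>0$.

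3) On a BSC, Mrs. Gerber's lemma says that $I_P$ is a convex function of $H(P)$. It vanishes at $H(P)=0$, so $I_P\le I_pH(P)$. A symmetric binary input channel is a mixture of BSCs whose state is known to the receiver, so the same inequality holds for $W$; see also [11].

By (3), this says $D(PW\|pW)\ge I_pD(P\|p)$, with equality at a point mass. Thus $\kappa_W=1-H_W$. The Bernoulli$(\beta)$ distribution is then mild exactly when $\beta\ge\beta_c$, and part 1 settles this range.

For $\beta<\beta_c$, put $z=\beta_c/(1-\beta_c)=2^{H_W}-1<1$. Under i.i.d. Bernoulli$(\beta_c)$ letters, a word of weight at most $\beta N$ has probability at least $2^{-NH_W}z^{\beta N}$. By (13), the code contains at most $z^{-\beta N}2^{\Delta(\mathcal C)}$ such words. Lemma 12 attains this rate with $\tau=\beta/\beta_c$, $P(1)=\beta_c$ and $P'=\delta_0$, because $h(\beta_c)-H_W=\beta_c\log(1/z)$. ∎

### C. The Loss Relative to Capacity

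Bound (13) requires a mild distribution. We now use closure under addition to reach arbitrary constraints. If a shaped subcode achieved capacity, sums of its codewords would achieve the mutual information of a nearly uniform input, which (13) forbids.

**Theorem 14.** *Let $W$ be symmetric. Suppose the laws $W(\cdot|x)$ are linearly independent and $D(W(\cdot|x)\|W(\cdot|x'))<\infty$ for all $x,x'$. Let $q$ be the maximizer of $I_P$ over $E$. If $q$ is not uniform on a coset of a subgroup of $\mathcal X$, then $R_{\rm grp}<C_E$.*

*Proof.* By (3) and linear independence, $I_P$ is strictly concave, so $q$ is unique.

Suppose $R_{\rm grp}\ge C_E$. Along a sequence of lengths there are then coset codes with $P_e\to0$, each containing at least $2^{N(I_q-o(1))}$ words of a single type $P_N\in E$. Let $\mathbf X$ be uniform on these words. By concavity and Fano's inequality,

$$NI_{P_N}\ge I(\mathbf X;\mathbf Y)\ge N(I_q-o(1)). \tag{15}$$

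Hence $P_N\to q$. The set $E$ plays no further role.

*Step 1: Reduction to a generating support.* Translate the alphabet so that $q(0)>0$, and let $G$ be the subgroup generated by the support of $q$. The chosen words have $o(N)$ letters outside $G$, so the positions and values of these letters form $2^{o(N)}$ patterns.

Take the most frequent pattern. Keep only the codewords that agree with it and have letters of $G$ elsewhere, and delete the fixed positions. What remains is a coset code over $G$ of length $N-o(N)$, with no larger error probability. It contains at least $2^{N(I_q-o(1))}$ words of one type, and that type tends to $q$.

The restriction of $W$ to $G$ satisfies the same hypotheses. We may therefore assume that $G=\mathcal X$, that $q\ne p$, and that (15) holds.

Let $q_k$ be the $k$-fold convolution of $q$. The random walk with steps drawn from $q$ is irreducible and aperiodic, so $q_k\to p$. Fix $k$ such that $q_k$ is mild and has full support. Since $q\ne p$, it has a nonzero Fourier coefficient at a nontrivial character. So does $q_k$, and hence $q_k\ne p$.

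Let $\mathbf S$ be the sum of $k$ independent copies of $\mathbf X$. It lies in a translate $\mathcal C'$ of the code, and $P_e(\mathcal C')\to0$.

*Step 2: A lower bound on $H(\mathbf S)$.* As is usual for good codes [21], (15) implies

$$\frac1ND\big(\operatorname{Law}(\mathbf Y)\,\|\,(qW)^N\big)=\sum_xP_N(x)D(W(\cdot|x)\|qW)-\frac1NI(\mathbf X;\mathbf Y)\to0.$$

The divergences in the sum are finite by hypothesis.

Take a finite partition of $\mathcal Y$ whose cells are permuted by the group. Let $V$ be the resulting quantized channel, which is symmetric. Write $\mathcal L(\mathbf A)$ for its output law under input $\mathbf A$. Data processing and Marton's inequality give $\bar d(\mathcal L(\mathbf X),(qV)^N)\to0$.

Adding an independent vector $\mathbf A$ to the input has the same effect in law as letting $A_i$ act on output $i$. Applying the same action to both sides of a coupling preserves Hamming distance. We may therefore replace the $k$ summands of $\mathbf S$, one at a time, by vectors drawn from $q^N$. The triangle inequality gives

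$$\bar d\big(\mathcal L(\mathbf S),(q_kV)^N\big)\le k\,\bar d\big(\mathcal L(\mathbf X),(qV)^N\big)\to0. \tag{16}$$

The output entropy is thus $NH(q_kV)+o(N)$. All rows of $V$ have the same entropy. Hence the mutual information between $\mathbf S$ and the quantized output, divided by $N$, tends to the mutual information of $V$ under $q_k$.

Every finite partition has a finite refinement permuted by the group. Taking the supremum over partitions, we obtain

$$\liminf\frac1NH(\mathbf S)\ge I_{q_k}. \tag{17}$$

*Step 3: An upper bound on $H(\mathbf S)$.* Let $\bar P$ be a limit point of the average coordinate distribution of $\mathbf S$. By (16), $\bar PV=q_kV$ for every partition considered above. So $\bar PW=q_kW$, and linear independence gives $\bar P=q_k$.

Compare the law of $\mathbf S$ with $q_k^N$ conditioned on $\mathcal C'$. Nonnegativity of divergence and (13) give

$$H(\mathbf S)\le\log q_k^N(\mathcal C')-\mathbb E\log q_k^N(\mathbf S)\le N\big(H(q_k)-H_W\big)+o(N).$$

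Together with (17) and (3), this yields $D(q_kW\|pW)\ge D(q_k\|p)$.

However, $D(q_k\|p)-D(q_kW\|pW)$ is the mean divergence between the posteriors under the priors $q_k$ and $p$. The laws $W(\cdot|x)$ are mutually absolutely continuous, so both posteriors have full support almost surely. Their ratio is proportional to $q_k(x)$, which is not constant. The difference is therefore strictly positive, a contradiction. ∎

The exception in Theorem 14 is needed. Suppose $q$ is uniform on a coset of a subgroup $G$, and group codes over $G$ attain the uniform input mutual information of the restricted channel. The construction of Lemma 12, used on that coset with $\tau\to1$, gives $R_{\rm grp}=C_E$. For $\mathcal X=\mathbb Z_r^m$ with $r$ prime, and for prime power PSK, the condition on $q$ in Theorem 14 is thus also necessary for a loss.

## VI. Special Cases

### A. BSC

Let the crossover probability be $0<\gamma<1/2$, let $p$ be uniform, and limit the fraction of ones to $0<\beta\le1/2$. Then $R_G=R_{\rm sel}=h(\beta)-h(\gamma)$.

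In (4), put $d=\Pr\{U\ne X\}$. Then $J=1-h(\min\{d*\gamma,1/2\})$ and $\Pr\{U=1\}\le\beta+d$. For $d\le1/2-\beta$, equality is reached by turning only ones of $U$ into zeros. Larger $d$ gives no further gain, so

$$R_{\rm pre}=\max_{0\le d\le1/2-\beta}\{h(\beta+d)-h(d*\gamma)\}.$$

This is always positive, whereas $R_G\le0$ for $\beta\le\gamma$. The figure $0.054$ in Example 1 comes from $d=0.2$.

The best rate for linear codes and their cosets is (14) with $H_W=h(\gamma)$. The bound of [1] is therefore optimal among these codes exactly when $\beta\ge1-2^{-h(\gamma)}$. For $\gamma=0.1$ the threshold is about $0.278$, and below it $R_{\rm grp}\approx1.380\,\beta$.

The same curve is the capacity of binary information embedding [22]. The converse there relies on a uniformly random host, whereas here the code and its coset may be chosen to favor light words. Wu [23] recently proved that time sharing is also optimal for linear lossy encoding of a Bernoulli source.

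### B. Binary Non-Symmetric Channel

Let both crossover probabilities lie in $(0,1/2)$, and use the same Hamming constraint. Corollary 7 applies. For all sufficiently small $\beta>0$, no selection transmitter achieves a positive rate with the random receiver, while the transmitter of Theorem 6 does.

### C. PAM over AWGN

The proof of Theorem 6, part 1, needs neither a finite output alphabet nor a common alphabet for $U$ and $X$. It is enough that $\imath_s$ have finite variance and that $P_X$ meet the constraint strictly.

Let $U$ have distribution $q(u)\propto e^{-tu^2}$, $t\ge0$, on a PAM alphabet. Send $X=\alpha U$, $\alpha>0$, in unit variance Gaussian noise, with power strictly below the limit. Let the receiver's large codebook be uniform on the points $\alpha'u$, where $\alpha'=\alpha+2t/\alpha$. For $s=\alpha/\alpha'$, as a function of $u$,

$$W(y|\alpha'u)^s\ \propto\ e^{\alpha uy-\alpha^2u^2/2-tu^2}\ \propto\ P(u|y).$$

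Hence $\mathbb E\,\imath_s-D(q\|p)=I(X;Y)$, and every rate below the matched rate is achievable. The mismatch loss reported for PAM in [1] thus disappears when the transmitted constellation is a contracted copy of the decoder's. The identity behind this is the known equivalence of MAP decoding and scaled nearest neighbor decoding [24]. Here it appears as an instance of (4).

### D. MPSK over AWGN

Let $\mathcal X=\mathbb Z_M$ with $M$ a prime power, and fix $E$ with $p\notin E$. The channel hypotheses of Theorem 14 hold at every positive SNR, and group codes attain $I_p$.

We claim that $\kappa_W\to1$ as the SNR grows. By data processing, it suffices to consider the hard decision channel $V$, which is doubly stochastic and tends to the identity. Take any sequence of SNRs tending to infinity and any convergent sequence $P_j\ne p$.

If the limit of $P_j$ differs from $p$, then $D(P_jV\|p)/D(P_j\|p)\to1$ by continuity. If the limit is $p$, a second order expansion shows that this ratio is asymptotic to $\|(P_j-p)V\|_2^2/\|P_j-p\|_2^2$, which also tends to one. The claim follows by compactness.

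Since $q^\star$ has full support, it is mild at all sufficiently high SNR. At sufficiently low SNR, $2^{-H_W}$ is close to $1/M$ and so is less than $\max_xq^\star(x)$. Theorem 13 therefore answers the MPSK question of [1] for coset codes over $\mathbb Z_M$ in both regimes. The naive rate is exactly optimal above an SNR that depends on $E$, and it is strictly exceeded at low SNR.

## VII. Conclusions

We found the exact rate of the random mismatched receiver on every discrete memoryless channel, both for arbitrary transmitters and for codeword selection. Altering the selected word before transmission can give a strictly higher rate than any selection rule.

For coset codes on symmetric channels, with the transmitted codeword to be recovered, we proved a strong converse bound. It is tight for binary inputs, and for mild $q^\star$ when group codes attain $I_p$. Under the hypotheses of Theorem 14, no choice of code removes the mismatch loss. We have not determined $R_{\rm grp}$ in general for nonbinary alphabets outside the mild range, or the best rate of coset codes on asymmetric channels.

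## Appendix

We derive a dual form of (4). Put $g_s(u,x)=\sum_yW(y|x)\imath_s(u,y)$, with $0\cdot(-\infty)=0$. For fixed $s$, the objective $\mathbb E\,g_s(U,X)-D(P_U\|p)$ is concave and continuous on the distributions supported where $g_s$ is finite.

Introduce multipliers $\lambda\ge0$ for the constraints, and exchange the maximum with the infimum. For each $u$, the best $x$ maximizes $g_s(u,x)-\lambda\cdot\varphi(x)$. The identity $\max_P\{\mathbb E_Pf-D(P\|p)\}=\log\mathbb E_p2^f$ then gives

$$R_{\rm pre}=\sup_{s>0}\ \inf_{\lambda\ge0}\Big\{\lambda\cdot\beta+\log\sum_up(u)\max_x2^{\,g_s(u,x)-\lambda\cdot\varphi(x)}\Big\}.$$

Setting $x=u$ in place of the inner maximum gives $R_{\rm sel}$.
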